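# The cost of a local Lipschitz condition for Bregman subgradient methods: symmetric, general, and entropic reference functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case oracle complexity of minimizing a convex function whose subgradients are bounded in the local Hessian norm of a reference function $h$. Over reference functions with symmetry coefficient at least $\alpha$, the minimax error after $k$ subgradient queries has order $\min\{1,1/(\alpha\sqrt k)\}$. Mirror descent attains this rate. The lower bound applies to all randomized methods, even when $h$ is infinitely differentiable and completely known. In particular, the local condition alone yields no dimension-free rate. The Boltzmann-Shannon entropy on the simplex in $\mathbb R^n$ has symmetry coefficient zero, and we show that mirror descent can need $\Omega(\sqrt n)$ iterations for it under any step sizes. Nevertheless, a damped multiplicative update converges at the rate $\mathcal O(\sqrt{\log(n)/k})$.

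## 1 Introduction

Let $f$ be a convex function on a closed convex subset $C$ of a Euclidean space $\mathbb E$, and suppose that we wish to solve

$$\min_{x\in C} f(x)$$

from values and subgradients of $f$. Bregman methods measure their steps with the distance $D_h(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$ of a convex reference function $h$. Their analysis needs a condition that ties $f$ to $h$.

Gutman and Peña [13, Definition 2] state such a condition, which they call $W[f,h]$ after Teboulle [18]. It reads $\langle tg,u-x\rangle-D_h(u,x)\le G^2t^2/2$ for all $t>0$. Optimizing over $t$ turns it into

$$\langle g,u-x\rangle\le G\sqrt{2D_h(u,x)}\qquad\text{for all }x,u\text{ and }g\in\partial f(x). \tag{$W^+$}$$

Their proof of the $\mathcal O(1/\sqrt k)$ rate [13, Corollary 1] uses the inequality with the other sign:

$$\langle g,x-u\rangle\le G\sqrt{2D_h(u,x)}\qquad\text{for all }x,u\text{ and }g\in\partial f(x). \tag{$W^-$}$$

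This is evidently a slip. Condition $(W^-)$ is the familiar *relative continuity* [15, 18, 19], and under it their corollary is correct.

However, $(W^+)$ is a natural condition in its own right. Lemma 1 below shows that it is weaker than $(W^-)$ and that, for smooth $h$, it is equivalent to

$$gg^\top\preceq G^2\,\nabla^2h(x)\qquad\text{for all }x\text{ and }g\in\partial f(x). \tag{1}$$

In other words, $f$ is $G$-Lipschitz in the Hessian metric of $h$. Inequality (1) is the nonsmooth counterpart of the relative smoothness condition $\nabla^2f\preceq L\nabla^2h$ of [5]. Both can be checked one point at a time, whereas $(W^-)$ involves pairs of distant points. Relative smoothness gives a convergence rate for every $h$. We ask what rate (1) gives.

### 1.1 Main contribution: the minimax rate under the local condition

The answer is governed by the *symmetry coefficient* of Bauschke, Bolte, and Teboulle [5],

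$$\alpha(h):=\inf_{x\ne u}\frac{D_h(x,u)}{D_h(u,x)}\in[0,1].$$

Let $\mathrm{Err}_k(h,x_0)$ be the best error that $k$ queries can guarantee when $f$ satisfies $(W^+)$ and has a minimizer $x^\star$ with $D_h(x^\star,x_0)\le R^2$. We prove that for all $\alpha\in(0,1]$ and $k\ge1$

$$\frac{GR}{750}\min\Big\{1,\frac1{\alpha\sqrt k}\Big\}\ \le\ \sup_{\mathbb E,\ x_0,\ h:\ \alpha(h)\ge\alpha}\mathrm{Err}_k(h,x_0)\ \le\ 8GR\min\Big\{1,\frac1{\alpha\sqrt k}\Big\}. \tag{2}$$

In more detail, our results are as follows.

- If $\alpha(h)>0$ then $(W^+)$ implies $(W^-)$ with constant $5G/\alpha(h)$. This gives the upper bound in (2). See Theorem 1 and Corollary 1.
- No method improves on this bound, even with randomization and full knowledge of $h$. See Theorem 2. Without a restriction on $\alpha(h)$, the error after $k$ queries can have order $GR$ already in dimension $\mathcal O(k^3\log k)$. See Theorem 3.
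- For the Boltzmann-Shannon entropy on the simplex, mirror descent can need $\Omega(\sqrt n)$ iterations. A modified update has error at most $G\sqrt{6\log(n)/k}$. See Proposition 1 and Theorem 4.

The closest earlier work is that of Antonakopoulos, Belmega, and Mertikopoulos [3]; see also [4]. They obtain $\mathcal O(1/\sqrt k)$ rates for functions that are Lipschitz in a Riemannian metric $\|\cdot\|_x$, under the additional nonlocal assumption $D_h(u,x)\ge c\|u-x\|_x^2$. Zhou, Portella, Schmidt, and Harvey [19, Appendix A] observe that these two hypotheses together imply $(W^-)$. For self-concordant $h$, local norm bounds are known to suffice [1]. Our lower bounds show that some assumption on $h$ is unavoidable.

Davis, Drusvyatskiy, and MacPhee [10] prove $\mathcal O(1/\sqrt k)$ rates when the *models* minimized by an algorithm satisfy condition (b) of Lemma 1. Our results show that it is not enough for the objective to satisfy that condition.

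Lower bounds under relative smoothness are due to Dragomir, Taylor, d'Aspremont, and Bolte [11], for methods that access $h$ through oracles, and to Aguirre and Ostrovskii [2], for the entropy. We are not aware of an earlier lower bound that separates $(W^+)$ from $(W^-)$.

### 1.2 Technical assumptions

In Sections 2 and 3 we work in the following setting.

**Assumption 1.** The function $h:\mathbb E\to\mathbb R$ is differentiable and strictly convex. The function $f:\mathbb E\to\mathbb R$ is convex and satisfies $(W^+)$ on $\mathbb E$ with constant $G>0$.

We use the black-box model of Nemirovsky and Yudin [16]. An *oracle* for $f$ is a map $x\mapsto(f(x),g(x))$ with $g(x)\in\partial f(x)$. A *$k$-query method* knows $h,x_0,G,R$. It calls the oracle at $k$ points of $\mathbb E$, chosen adaptively and possibly at random, and returns a point $\hat x\in\mathbb E$. Its computations are unrestricted.

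**Definition 1.** $\mathrm{Err}_k(h,x_0)$ is the infimum over $k$-query methods of the worst-case expectation of $f(\hat x)-\min f$. The worst case is over all $f$ as in Assumption 1 that have a minimizer $x^\star$ with $D_h(x^\star,x_0)\le R^2$, and over all oracles for $f$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf E$ denotes expectation. When $f$ is considered on a convex set $\Omega$, the set $\partial f(x)$ consists of the subgradients of its restriction to $\Omega$.

### 1.3 Organization of the paper

Section 1.4 identifies $(W^+)$ with the local condition. Section 2 proves the upper bound in (2), and Section 3 proves the lower bounds. Section 4 treats the Boltzmann-Shannon entropy.

### 1.4 A key lemma

**Lemma 1.** *Let $\Omega\subseteq\mathbb E$ be convex and relatively open. Let $f,h$ be finite and convex on $\Omega$, with $h$ differentiable. The following are equivalent.*

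*(a) $(W^+)$ holds on $\Omega$.*

*(b) $f(x)-f(u)\le G\sqrt{2D_h(u,x)}$ for all $x,u\in\Omega$.*

*(c) For all $x,u\in\Omega$, the functions $F(\tau):=f(x+\tau(u-x))$ and $H(\tau):=h(x+\tau(u-x))$ satisfy $F'(\tau)^2\le G^2H''(\tau)$ for almost all $\tau\in(0,1)$.*

*If $h$ is twice continuously differentiable then they are also equivalent to*

*(d) $\langle g,v\rangle^2\le G^2\langle\nabla^2h(x)v,v\rangle$ for all $x\in\Omega$, all $g\in\partial f(x)$, and all $v$ parallel to $\Omega$.*

*Proof.* Put $v:=u-x$. Both $F$ and the monotone function $H'$ are differentiable at almost every $\tau$. For such a $\tau$ let $y:=x+\tau v$. Then $\langle g,v\rangle=F'(\tau)$ for all $g\in\partial f(y)$, and as $\epsilon\to0$

$$f(y)-f(y+\epsilon v)=-\epsilon F'(\tau)+o(\epsilon),\qquad 2D_h(y+\epsilon v,y)=\epsilon^2H''(\tau)+o(\epsilon^2).$$

Since $\epsilon$ can have either sign, each of (a) and (b) implies (c). For twice continuously differentiable $h$, the expansion of $D_h$ holds at every point, so (a) implies (d). Clearly (d) implies (c).

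Now assume (c). Monotonicity of $H'$ gives $H'(\sigma)-H'(0)\ge\int_0^\sigma H''$. Hence

$$2G^2D_h(u,x)\ge G^2\int_0^12(1-\tau)H''(\tau)\,d\tau\ge\int_0^12(1-\tau)F'(\tau)^2\,d\tau. \tag{3}$$

If $g\in\partial f(x)$ and $\langle g,v\rangle>0$ then $F'\ge\langle g,v\rangle$ almost everywhere on $(0,1)$, and (3) yields (a).

For (b), note that $-F'$ and the probability density $2(1-\tau)$ are both nonincreasing. Chebyshev's integral inequality and Jensen's inequality give

$$f(x)-f(u)=\int_0^1(-F')\,d\tau\le\int_0^12(1-\tau)(-F')\,d\tau\le\Big(\int_0^12(1-\tau)(F')^2\,d\tau\Big)^{1/2}.$$

Thus (b) follows from (3) as well. □

Since $f(x)-f(u)\le\langle g,x-u\rangle$, condition $(W^-)$ implies (b), and hence implies $(W^+)$ with the same constant.

## 2 Reference functions with a positive symmetry coefficient

Algorithm 1 is mirror descent, that is, the template of [13, Section 2] for the indicator function of $C$.

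---
**Algorithm 1** Mirror descent

1. **input:** $x_0\in C$
2. **for** $j=0,1,2,\dots$ **do**
3. &emsp;choose $g_j\in\partial f(x_j)$ and $t_j>0$
4. &emsp;$x_{j+1}:=\arg\min_{x\in C}\{t_j\langle g_j,x\rangle+D_h(x,x_j)\}$
5. **end for**
---

The optimality conditions of Step 4 and the three-point identity give the standard inequality

$$t_j(f(x_j)-f(u))\le D_h(u,x_j)-D_h(u,x_{j+1})+\big[t_j\langle g_j,x_j-x_{j+1}\rangle-D_h(x_{j+1},x_j)\big] \tag{4}$$

for all $u\in C$. To control the bracket with $(W^+)$, we reflect $x_{j+1}$ through $x_j$. The link between approximate symmetry of $D_h$ and the shape of its sublevel sets is familiar from the theory of the Monge-Ampère equation [12]. What we need is the linear dependence on $\alpha$ in (5) below.

**Theorem 1.** *Suppose Assumption 1 holds and $\alpha(h)\ge\alpha>0$. Then $(W^-)$ holds on $\mathbb E$ with constant $5G/\alpha$. Furthermore, Algorithm 1 is well defined, and for all $u\in C$ and $k\ge1$*

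$$\min_{j<k}f(x_j)-f(u)\le\frac{D_h(u,x_0)+\frac{25G^2}{2\alpha^2}\sum_{j<k}t_j^2}{\sum_{j<k}t_j}.$$

*Proof.* Fix $x\neq u$ in $\mathbb E$. Put $v:=u-x$, $\beta:=\alpha/4$, and $\varphi(\tau):=D_h(x+\tau v,x)$. The function $\varphi$ is convex and nonnegative with $\varphi(0)=0$, and $D_\varphi(\tau,\sigma)=D_h(x+\tau v,x+\sigma v)$. Convexity gives $-\varphi'(-\beta)\ge\varphi(-\beta)/\beta$ and $\varphi'(1/2)\le2\varphi(1)$. Therefore

$$D_\varphi(\tfrac12,-\beta)\ge-\varphi(-\beta)+\frac{\frac12+\beta}{\beta}\varphi(-\beta)=\frac2\alpha\varphi(-\beta)$$

and

$$D_\varphi(-\beta,\tfrac12)\le\varphi(-\beta)+(\tfrac12+\beta)\varphi'(\tfrac12)\le\varphi(-\beta)+\tfrac32\varphi(1).$$

Since $\alpha D_\varphi(\frac12,-\beta)\le D_\varphi(-\beta,\frac12)$, we get $\varphi(-\beta)\le\frac32\varphi(1)$. That is,

$$D_h\big(x-\tfrac\alpha4(u-x),x\big)\le\tfrac32D_h(u,x). \tag{5}$$

Apply $(W^+)$ to the pair $x$, $x-\beta v$. By (5), every $g\in\partial f(x)$ satisfies $\beta\langle g,x-u\rangle\le G\sqrt{3D_h(u,x)}$. This proves $(W^-)$ because $4\sqrt{3/2}<5$.

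Next, $\tau\varphi'(\tau)-\varphi(\tau)=D_\varphi(0,\tau)\ge\alpha\varphi(\tau)$, so $\varphi(\tau)\ge\tau^{1+\alpha}\varphi(1)$ for $\tau\ge1$. Taking $v$ on the unit sphere shows that $D_h(\cdot,x)$ grows superlinearly. Hence Step 4 has a unique solution.

Finally, by $(W^-)$ the bracket in (4) is at most $25G^2t_j^2/(2\alpha^2)$. Summing (4) over $j<k$ gives the bound. □

**Corollary 1.** *If $\alpha(h)\ge\alpha>0$ then $\mathrm{Err}_k(h,x_0)\le\sqrt2\,GR\min\{1,5/(\alpha\sqrt k)\}$.*

*Proof.* By Lemma 1(b), the point $x_0$ has error at most $\sqrt2GR$. For the other bound, apply Theorem 1 with $C=\mathbb E$ and $t_j=\alpha R\sqrt{2/k}/(5G)$. □

## 3 General reference functions

We now construct one reference function $h$ and a family of objectives $f_s$ that are hard even when $h$ is known. As in [16], each $f_s$ is a maximum of pieces that involve hidden coordinates.

One linear piece points toward the minimizer. It is covered by $N$ steep pieces, which are hidden among $Nn$ candidates. Since $h$ cannot depend on $s$, it must be curved in the direction of every candidate. We confine this curvature to regions that move with an auxiliary variable $w$. As a result, each candidate contributes very little to $h$ at the minimizer.

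**The construction.** Fix $k\ge1$, put $N:=4(k+1)$, and let $K$ be an integer with $1\le K\le N$. Set

$$\eta:=1/K,\qquad n:=96K,\qquad A:=\{1,\dots,N\}\times\{1,\dots,n\}.$$

View $A$ as an array with $N$ rows. Let $S$ be the family of the $n^N$ subsets of $A$ that contain exactly one element of each row. Let $v_s\in\mathbb R^M$, $s\in S$, be unit vectors with

$$|\langle v_s,v_{s'}\rangle|\le\eta/2\qquad\text{for }s\ne s'. \tag{6}$$

Write the points of $\mathbb E:=\mathbb R^M\times\mathbb R^A$ as $x=(w,\xi)$. For $a\in A$, let $e_a$ be the unit vector of the coordinate $\xi_a$, and define

$$p_a(w):=\max_{s\ni a}|\langle v_s,w\rangle|,\qquad r_a(x):=\eta+p_a(w)-\xi_a,\qquad c_a(x):=2\eta+2p_a(w)-\xi_a.$$

These functions are convex. Moreover, $p_a$ is $1$-Lipschitz and $c_a$ is $\sqrt5$-Lipschitz. Let $q_a(x)$ be the distance from $x$ to $\{c_a\le0\}$, and let $q_0(x)$ be the distance from $x$ to $\{(w,\xi):\|\xi\|_1\le4N\}$.

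Let $Z$ be a random vector in $\mathbb E$ with an even $C^\infty$ density supported in the ball of radius $\delta\le\eta/3$. Its only purpose is to make $h$ smooth. Define

$$h_0(x):=\frac{N\|w\|^2+\|\xi\|^2}{2K},\qquad h(x):=h_0(x)+\frac12\sum_{a\in A\cup\{0\}}\mathbf E\,q_a(x+Z)^2.$$

The function $h$ is nonnegative, strongly convex, and $C^\infty$. Let $x_0$ be its minimizer.

The function $b(x):=(\mathbf E\,q_0(x+Z)^2)^{1/2}$ is convex by Minkowski's inequality, and $b\ge q_0$ by Jensen's inequality. For $s\in S$ define the convex function

$$f_s(x):=\max\Big\{\max_{a\in s}r_a(x),\ \ b(x)+\|w\|-2,\ \ -\langle v_s,w\rangle\Big\}. \tag{7}$$

**Lemma 2.** *If $\delta$ is small enough then the following hold for every $s\in S$.*

*(i) $|f_s(u)-f_s(x)|\le4\sqrt{2D_h(u,x)}$ for all $x,u\in\mathbb E$. In particular, $(W^+)$ holds with $G=4$.*

*(ii) $\min f_s=-1$, and some minimizer $x_s^\star$ satisfies $D_h(x_s^\star,x_0)\le441N/K$.*

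*Proof.* (i) Write $x=(w,\xi)$ and $u=(w',\xi')$, and put

$$\Delta:=\|w'-w\|,\qquad\Delta_a:=\big(\mathbf E\,(q_a(u+Z)-q_a(x+Z))^2\big)^{1/2}.$$

If $q$ is the distance to a closed convex set, then $q^2/2$ has gradient $q(x)\gamma$ at $x$, where $\gamma\in\partial q(x)$. The subgradient inequality for $q$ then gives $2D_{q^2/2}(u,x)\ge(q(u)-q(x))^2$. Since $N\ge K$, it follows that

$$2D_h(u,x)\ge\Delta^2+\sum_{a\in A\cup\{0\}}\Delta_a^2. \tag{8}$$

The last two pieces in (7) change by at most $\Delta+\Delta_0$ between $x$ and $u$. We claim that for $a\in s$

$$r_a(u)\le f_s(x)+(1+\sqrt5)\Delta+\sqrt5\,\Delta_a. \tag{9}$$

Assume the claim. Since $(1+\sqrt5)^2+5<16$, the Cauchy-Schwarz inequality bounds $f_s(u)-f_s(x)$ by four times the square root of the right side of (8). That right side is symmetric in $x$ and $u$, so the inequality in (i) follows. Lemma 1 then gives $(W^+)$.

To prove (9), fix $z$ with $\|z\|\le\delta$, and write $c:=c_a(\cdot+z)$ and $q:=q_a(\cdot+z)$. Thus $q$ is the distance to $\{c\le0\}$. We first show that

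$$q(y-\tau e_a)\ge q(y)+\tau/\sqrt5\qquad\text{whenever }c(y)\ge0\text{ and }\tau\ge0. \tag{10}$$

Let $y^\circ:=y+c(y)e_a$, so that $c(y^\circ-\tau e_a)=\tau$. The convex function $\chi(\tau):=q(y^\circ-\tau e_a)$ has $\chi(0)=0$. It also satisfies $\chi(\tau)\ge\tau/\sqrt5$, because $c$ is $\sqrt5$-Lipschitz. By convexity $\chi(c(y)+\tau)-\chi(c(y))\ge\chi(\tau)$, which gives (10).

Now let $\tilde x=(w,\tilde\xi):=x-\max\{-c(x),0\}e_a$. Then $c(\tilde x)\ge0$ and $q(\tilde x)=q(x)$. We also have $r_a(\tilde x)\le f_s(x)$. This is clear if $\tilde x=x$. Otherwise $c(\tilde x)=0$, so $c_a(\tilde x)\le\sqrt5\delta\le\eta$ and

$$r_a(\tilde x)=c_a(\tilde x)-\eta-p_a(w)\le-p_a(w)\le-\langle v_s,w\rangle\le f_s(x).$$

Put $\tau:=\tilde\xi_a-\xi'_a$, so that $r_a(u)\le r_a(\tilde x)+\tau+\Delta$. The function $q$ is $1$-Lipschitz and depends only on $(w,\xi_a)$. Hence, if $\tau>0$, inequality (10) gives

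$$q(x)+\tau/\sqrt5\le q(\tilde x-\tau e_a)\le q(u)+\Delta.$$

For either sign of $\tau$ we obtain $r_a(u)\le f_s(x)+(1+\sqrt5)\Delta+\sqrt5\,|q(u)-q(x)|$. Taking the expectation over $z=Z$ proves (9).

(ii) We have $f_s(x)\ge\max\{\|w\|-2,-\|w\|\}\ge-1$. Let $x_s^\star:=(v_s,3\cdot\mathbf 1_s)$, where $\mathbf 1_s$ is the indicator vector of $s$. Since $\|3\cdot\mathbf 1_s\|_1<4N$, we have $b(x_s^\star)=0$ for small $\delta$. Also $r_a(x^\star_s)=\eta-2\le-1$ for $a\in s$. Thus $f_s(x_s^\star)=-1$.

For $a\in s$ we have $c_a(x_s^\star)=2\eta-1$, and for $a\notin s$ inequality (6) gives $c_a(x_s^\star)\le3\eta$. Moving along $e_a$ shows that $q_a(x_s^\star)\le3\eta$ for all $a\in A$. Therefore

$$h_0(x_s^\star)+\frac12\sum_{a\in A\cup\{0\}}q_a(x_s^\star)^2\le\frac{5N}K+\frac{9Nn\eta^2}2=\frac{437N}K.$$

Since $S$ is finite, continuity gives $h(x_s^\star)\le441N/K$ for all $s$ when $\delta$ is small. Finally, $D_h(x_s^\star,x_0)=h(x_s^\star)-h(x_0)\le h(x_s^\star)$. □

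We next specify the oracle. Fix an order on $A$. Fix subgradient selections for the functions $r_a$ and $b+\|w\|-2$ that do not depend on $s$. The oracle for $f_s$ returns the subgradient of the first piece that attains the maximum, with the pieces ordered as they are listed in (7).

The next proof treats the hidden set as a string that the method must learn. This viewpoint on randomized lower bounds is also used in [7].

**Lemma 3.** *Let $s$ be uniformly distributed on $S$. The output $\hat x$ of any $k$-query method satisfies $f_s(\hat x)>0$ with probability at least $39/40$.*

*Proof.* By conditioning on the randomness of the method, we may assume that it is deterministic. Say that $x=(w,\xi)$ *reveals* $s$ if $q_0(x)\le2$ and $\xi_a\ge\eta$ for all $a\in s$.

If $x$ does not reveal $s$, then either $b(x)>2$ or $r_a(x)>p_a(w)$ for some $a\in s$. In both cases

$$f_s(x)>|\langle v_s,w\rangle|\ge0. \tag{11}$$

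In particular, the last piece of (7) is not active at $x$.

A revealing point has few large coordinates. Indeed, suppose $q_0(x)\le2$, and let $m$ be the number of $a\in A$ with $\xi_a\ge\eta$. Then $m\eta\le4N+2\sqrt m\le4N+m\eta/2+2/\eta$. Hence

$$m\le8NK+4K^2\le12NK=Nn/8. \tag{12}$$

Run the method on the function obtained by deleting the last piece of (7), with the same rule for the oracle. Let $y_1,\dots,y_k$ be the queries and $y_{k+1}$ the output. Suppose none of these points reveals $s$. Then by (11) this run coincides with the run on $f_s$, and $f_s(\hat x)>0$. It remains to count the sets $s$ that are revealed by some $y_j$.

The modified run can be simulated with questions of the form "is $a\in s$?". To answer a query $y$, sort $A$ by decreasing $r_a(y)$, breaking ties by the fixed order. Go down this list until an element of $s$ is reached, asking only questions that have not been asked before. That element determines the oracle's answer. Each query produces at most one new "yes".

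Record the replies as a binary word, with $1$ for "yes", and pad it with zeros to length $Nn$. The word has $\ell\le k$ ones, and at most $(Nn)^\ell/\ell!$ words have $\ell$ ones. Each question is determined by the earlier replies. Thus the word determines $y_1,\dots,y_{k+1}$, together with the elements of $s$ in $\ell$ of the rows.

Fix the word and an index $j\le k+1$. If $y_j$ reveals $s$, then by (12) the other $N-\ell$ elements of $s$ lie in a fixed set of size at most $Nn/8$, one in each remaining row. By the arithmetic-geometric mean inequality, the number of such $s$ is at most

$$\Big(\frac{Nn}{8(N-\ell)}\Big)^{N-\ell}\le e^\ell\Big(\frac n8\Big)^{N-\ell}.$$

Sum over words and over $j$, and divide by $n^N$. Since $N=4(k+1)$ and $e^5/512<1/2$, the probability that some $y_j$ reveals $s$ is at most

$$\frac{k+1}{8^N}\sum_{\ell=0}^k\frac{(8eN)^\ell}{\ell!}\le(k+1)(8e)^k\Big(\frac e8\Big)^N=\frac{k+1}{8e}\Big(\frac{e^5}{512}\Big)^{k+1}\le\frac1{16e}<\frac1{40}.\qquad\square$$

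To obtain prescribed values of $G$ and $R$, put $\mu:=R^2K/(441N)$ and $\lambda:=G\sqrt\mu/4$. By Lemma 2, the functions $\lambda f_s$ belong to the class in Definition 1 for the reference function $\mu h$. By Lemma 3, every method has expected error at least $39\lambda/40$ on one of them. Hence

$$\mathrm{Err}_k(\mu h,x_0)\ge\frac{GR}{87}\sqrt{\frac KN}. \tag{13}$$

The next two theorems come from two choices of the vectors $v_s$.

**Theorem 2.** *For all $\alpha\in(0,1]$, $k\ge1$, and $G,R>0$, there exist a space $\mathbb E$, a point $x_0\in\mathbb E$, and a strongly convex $C^\infty$ reference function on $\mathbb E$ with symmetry coefficient at least $\alpha$, for which*

$$\mathrm{Err}_k\ge\frac{GR}{750}\min\Big\{1,\frac1{\alpha\sqrt k}\Big\}.$$

*Proof.* Let the $v_s$ be the standard basis of $\mathbb R^S$. Each function $q_a^2/2$ has a $1$-Lipschitz gradient. For $a\in A$, it depends only on $\xi_a$ and on the coordinates $w_s$ with $s\ni a$. The function $q_0$ depends only on $\xi$. Each $s$ has $N$ elements, so

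$$D_{h_0}(u,x)\le D_h(u,x)\le D_{h_0}(u,x)+\tfrac N2\|w'-w\|^2+\|\xi'-\xi\|^2\le\kappa D_{h_0}(u,x),\qquad\kappa:=3K. \tag{14}$$

We check the elementary fact that (14) implies $\alpha(h)\ge1/\sqrt\kappa$. With $H$ as in Lemma 1, we have $\omega\le H''\le\kappa\omega$ for the constant $\omega:=2h_0(u-x)$, and

$$\sqrt\kappa\,D_h(x,u)-D_h(u,x)=\int_0^1\big(\sqrt\kappa\,\tau-(1-\tau)\big)H''(\tau)\,d\tau.$$

The weight changes sign at $\tau_0:=1/(1+\sqrt\kappa)$. Its negative part has integral $\tau_0/2$ and its positive part has integral $\kappa\tau_0/2$. Thus the right side is nonnegative.

Suppose $\alpha\le1/\sqrt3$, and take $K:=\min\{N,\lfloor1/(3\alpha^2)\rfloor\}$. Then $\alpha(\mu h)=\alpha(h)\ge\alpha$. Since $N\le8k$, we have $K/N\ge\min\{1,1/(48\alpha^2k)\}$, and the result follows from (13).

Suppose instead $\alpha>1/\sqrt3$. Take $K:=1$ and replace $h$ by the quadratic $3h_0$, whose symmetry coefficient is $1$. By (14), $D_h\le D_{3h_0}\le3D_h$. Thus Lemma 2 remains valid with $441$ replaced by $3\cdot441$, and (13) loses a factor $\sqrt3$. The resulting bound is at least $GR/(87\sqrt{24k})\ge GR/(750\,\alpha\sqrt k)$. □

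Corollary 1 and Theorem 2 prove (2). The dimension in Theorem 2 is at least exponential in $k$. If we do not track $\alpha(h)$, then polynomial dimension suffices.

**Theorem 3.** *For all integers $1\le K\le k$ and all $G,R>0$, there exist a space $\mathbb E$ of dimension at most $304\,kK^2\log(96K)$, a point $x_0\in\mathbb E$, and a strongly convex $C^\infty$ reference function on $\mathbb E$, for which*

$$\mathrm{Err}_k\ge\frac{GR}{250}\sqrt{\frac Kk}.$$

*Proof.* Let $M:=\lceil16K^2N\log n\rceil$, and draw the $v_s$ independently and uniformly from $\{\pm M^{-1/2}\}^M$. By Hoeffding's inequality, a given pair violates (6) with probability at most $2e^{-M/(8K^2)}\le2n^{-2N}$. There are fewer than $n^{2N}/2$ pairs, so some choice satisfies (6).

The dimension of $\mathbb E$ is $M+Nn\le38K^2N\log(96K)$. Both claims now follow from $N\le8k$ and (13). □

Taking $K=k$ shows that in dimension $d$, error below $GR/250$ can require $\Omega((d/\log d)^{1/3})$ queries. Under $(W^-)$, a constant number of queries suffices for that accuracy. We do not know whether the exponent $1/3$ is optimal.

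## 4 The Boltzmann-Shannon entropy

The bounds of Section 3 concern the worst reference function. Particular reference functions with $\alpha(h)=0$ can behave better.

For instance, suppose $h$ is self-concordant, as the Burg entropy is. Then $D_h(u,x)\ge r-\log(1+r)$, where $r$ is the local norm of $u-x$ at $x$ [17, Theorem 4.1.7]. By Lemma 1(d), the bracket in (4) is at most $t_j^2G^2$ whenever $t_jG\le1/2$. This is the local norm argument of [1].

Among the three reference functions in [13, Example 1], this leaves the Boltzmann-Shannon entropy. In this section $C:=\{x\in\mathbb R^n_+:\sum_ix(i)=1\}$ and $h(x):=\sum_ix(i)\log x(i)$, and $f:C\to\mathbb R$ is convex. Condition $(W^+)$ on $\operatorname{ri}(C)$ is equivalent to the variance bound

$$\sum_ix(i)\big(g(i)-\langle g,x\rangle\big)^2\le G^2\qquad\text{for all }x\in\operatorname{ri}(C)\text{ and }g\in\partial f(x). \tag{15}$$

Indeed, (15) is Lemma 1(d) with $v(i)=x(i)(g(i)-\langle g,x\rangle)$. The converse follows from the Cauchy-Schwarz inequality.

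**Example 1.** Let $A_1,\dots,A_m$ be column-stochastic matrices without zero rows, and let $b_1,\dots,b_m$ be probability vectors. Consider the worst-case Hellinger loss

$$f(x):=\max_l\big\|\sqrt{A_lx}-\sqrt{b_l}\big\|^2=\max_l\big(2-2\langle\sqrt{A_lx},\sqrt{b_l}\rangle\big),$$

where operations on vectors are componentwise. The $l$-th term on the right has gradient $g=-A_l^\top\sqrt{b_l/(A_lx)}$, and Jensen's inequality gives $\sum_ix(i)g(i)^2\le1$. Thus (15) holds with $G=1$, although the subgradients of $f$ are unbounded in general.

No choice of step sizes makes Algorithm 1 efficient on the class (15).

**Proposition 1.** *Let $n\ge27$. There exist a function $f$ satisfying (15) with $G=\sqrt2$, and an oracle for $f$, with the following property. Suppose Algorithm 1 starts at the uniform vector and uses arbitrary positive step sizes. Then for $k\le\sqrt{n-1}/2$, every convex combination $x$ of $x_0,\dots,x_k$ satisfies $f(x)-\min_Cf\ge1/2$.*

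*Proof.* Let $f(x):=\max_{i\ge2}\{-x(1)-2\sqrt{x(i)}\}$. The $i$-th piece has gradient $g=-e_1-x(i)^{-1/2}e_i$, which satisfies $\sum_lx(l)g(l)^2\le2$. This bound passes to convex combinations, so (15) holds. Let the oracle return the gradient of an active piece. An active index $i$ satisfies $x(i)\le1/(n-1)$.

Let $1\le k\le\sqrt{n-1}/2$ and $T:=\sum_{j<k}t_j$. The iterate $x_k$ is proportional to $\exp(y)$, where $y:=-\sum_{j<k}t_jg_j\ge0$ and $y(1)=T$. The largest step is at least $T/k$, so some $i\ge2$ has $y(i)\ge T\sqrt{n-1}/k\ge2T$. Therefore

$$x_k(1)\le\frac{e^T}{e^{2T}+n-2}\le\frac1{2\sqrt{n-2}}.$$

The same bound holds for $x_0(1)$. Thus every convex combination $x$ of these iterates has

$$f(x)\ge-\frac1{2\sqrt{n-2}}-\frac2{\sqrt{n-1}}\ge-\frac12,$$

whereas $f(e_1)=-1$. □

The remedy is to let the multipliers grow linearly rather than exponentially. Define

$$\psi(z):=\begin{cases}e^z&\text{if }z\le1,\\ e\,z&\text{if }z>1.\end{cases}$$

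---
**Algorithm 2** Damped entropic subgradient method

1. **input:** $x_0\in\operatorname{ri}(C)$
2. **for** $j=0,1,2,\dots$ **do**
3. &emsp;choose $g_j\in\partial f(x_j)$ and $t_j>0$
4. &emsp;$z_j(i):=t_j\big(\langle g_j,x_j\rangle-g_j(i)\big)$ for $i=1,\dots,n$
5. &emsp;$x_{j+1}(i):=x_j(i)\psi(z_j(i))\big/\sum_lx_j(l)\psi(z_j(l))$ for $i=1,\dots,n$
6. **end for**
---

Damped multipliers appear in the Prod algorithm [9] and in Catoni's mean estimator [8]. In those analyses the damping is paid for with second moments. Here that would require a bound on $\sum_iu(i)g(i)^2$ at the comparison point $u$, which (15) does not provide.

We instead apply the subgradient inequality at an auxiliary point $y$, and pass from $y$ to $u$ with Lemma 1(b). The point $y$ is the second argument of $D_h$, as in the right Bregman-Moreau envelope used in [2].

**Theorem 4.** *Suppose (15) holds. Then for all $u\in C$ and $k\ge1$, the iterates of Algorithm 2 satisfy*

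$$\min_{j<k}f(x_j)-f(u)\le\frac{D_h(u,x_0)+\frac32G^2\sum_{j<k}t_j^2}{\sum_{j<k}t_j}.$$

*In particular, if $x_0$ is uniform and $t_j=G^{-1}\sqrt{2\log(n)/(3k)}$, then the right side is at most $G\sqrt{6\log(n)/k}$.*

*Proof.* First let $u\in\operatorname{ri}(C)$. Fix $j$ and write $x,x^+,z,t$ for $x_j,x_{j+1},z_j,t_j$. Then $\langle z,x\rangle=0$, and (15) gives $\sum_ix(i)z(i)^2\le t^2G^2$. Put $m(i):=\max\{z(i),1\}$, so that

$$\log\psi(z(i))=\frac{z(i)}{m(i)}+\log m(i). \tag{16}$$

Define $y\in\operatorname{ri}(C)$ by

$$y(i):=\frac{u(i)}{m(i)}+\nu\,x(i),\qquad\nu:=1-\sum_l\frac{u(l)}{m(l)}\ge0.$$

The subgradient inequality and $\langle z,x\rangle=0$ give

$$t(f(x)-f(y))\le\langle z,y-x\rangle=\sum_iu(i)\frac{z(i)}{m(i)}.$$

Lemma 1(b) and $y(i)\ge u(i)/m(i)$ give

$$t(f(y)-f(u))\le D_h(u,y)+\frac{t^2G^2}2\le\sum_iu(i)\log m(i)+\frac{t^2G^2}2.$$

Add these two inequalities, and use (16) and Step 5:

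$$\begin{aligned}t(f(x)-f(u))&\le\sum_iu(i)\log\psi(z(i))+\frac{t^2G^2}2\\&=D_h(u,x)-D_h(u,x^+)+\log\sum_ix(i)\psi(z(i))+\frac{t^2G^2}2.\end{aligned}$$

Since $\psi(\zeta)\le1+\zeta+\zeta^2$ for all real $\zeta$, the logarithm is at most $t^2G^2$. Summing over $j<k$ proves the bound for $u\in\operatorname{ri}(C)$.

For general $u\in C$, apply the bound to $(1-\epsilon)u+\epsilon x_0$ and let $\epsilon\downarrow0$, using the convexity of $f$ and the continuity of $D_h(\cdot,x_0)$. The last statement follows because $D_h(u,x_0)\le\log n$ when $x_0$ is uniform. □

Up to a factor $\sqrt3$, Theorem 4 matches the classical bound for entropic mirror descent under the much stronger assumption $\|g\|_\infty\le G$ [6]. For differentiable objectives with unbounded gradients, line-search versions of Algorithm 1 are known to converge asymptotically [14]. We are not aware of an earlier rate for the class (15) that is polylogarithmic in $n$. By Proposition 1, Algorithm 1 cannot provide one.
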